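# Pushback Is Necessary

Claude

*Autonomous unpublished manuscript*

## Two Dichotomies for Kleene Algebra Modulo Theories with Silent Actions

**Abstract.** Kleene algebra modulo theories (KMT) turns a data type into a complete and decidable Kleene algebra with tests, under two restrictions. Iterated weakest preconditions must stay within a finite family (*pushback*), and the semantics must record every action. The authors of KMT conjectured that the second restriction could be dropped.

We determine exactly when it can be dropped for nondeterministic programs whose actions are silent and which may emit output. Our results cover every data type with finitely many total, deterministic actions and finitely many Boolean tests. If only the output is observed, the boundary is pushback. With pushback, equivalence is PSPACE-complete for any fixed number of variables and has a finite axiomatization using auxiliary primitives. Without it, equivalence is Π⁰₁-hard with two variables, so no effective proof system is sound and complete. If the final state is observed too, the boundary is finiteness of the monoid of actions, and one variable suffices for hardness.

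The conjecture therefore holds for output equivalence. We show that it fails for NetKAT's semantics, already on KMT's running example of increasing naturals.

## 1 Introduction

Kleene algebra with tests (KAT) reasons about programs whose actions and tests are uninterpreted. Applications need concrete KATs, and the KMT framework of Greenberg, Beckett and Campbell [9] builds them generically. A client supplies states, actions, tests and weakest preconditions, and receives complete axioms and a decision procedure.

Two conditions come attached. First, pushing a test back through actions must never produce larger tests. This condition comes from a termination proof. Its authors observe that particular violations, such as decrementing a counter, lead to counter machines. Second, the semantics is *tracing*: every action is recorded, so running an assignment twice differs from running it once. They conjecture [9, §3.4] that completeness and decidability carry over to semantics that merge actions, as those of NetKAT [2] and KAT+B! [8] do.

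Is there a better framework waiting to be found? Could some ingenious data type escape the first condition, and can the second be removed? Examples alone cannot settle this. We need statements about all data types at once.

### 1.1 What does a program reveal?

A *theory* T has a nonempty set S of states, a finite set Σ of actions and a finite set of primitive tests. Actions are total functions on S and tests are subsets of S. We assume nothing about computability. Write sv for the result of running the word v ∈ Σ\* from state s, and let

wp_v(α) = { s : sv ∈ α }.

We say that T *has pushback* if there are only finitely many sets wp_v(α), as v ranges over words and α over primitive tests. This is the semantic content of KMT's hypothesis. It is slightly more liberal, since it needs no ordering on tests. The theories in [9] may have infinitely many primitives, but each of their finite fragments has pushback, and an equation involves only one such fragment. For tests that inspect the past, take histories as states.

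Let Mon(T) be the monoid of functions S → S induced by words. The product T₁ × T₂ has one independent variable of each type, so Tᵏ has k variables of type T. There is no copying or comparison between variables.

Programs are KAT terms over T and two output *events*. Actions are silent. Two programs are *output equivalent* if, from every state, their completed runs produce the same set of output words. They are *fully equivalent* if, from every state, they produce the same pairs of output word and final state.

**Theorem 1 (Output equivalence).** Let T be a theory.

(a) If T has pushback, then for each fixed k ≥ 1, output equivalence over Tᵏ is PSPACE-complete. It is axiomatized over KAT by finitely many equations, using auxiliary tests and one auxiliary action.

(b) If T lacks pushback, then output equivalence over T × T is Π⁰₁-hard. The same holds over any product of three theories that all lack pushback.

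**Theorem 2 (Full equivalence).** Let T be a theory.

(a) If Mon(T) is finite, then full equivalence over T is PSPACE-complete. It is axiomatized over KAT by finitely many equations, using auxiliary tests.

(b) If Mon(T) is infinite, then full equivalence over T is Π⁰₁-hard.

A Π⁰₁-hard set is not recursively enumerable. In each case (b), therefore, no choice of effective axioms and rules is both sound and complete.

### 1.2 An example instance: incrementing naturals

Take a natural-valued variable with increment, reset, and the tests x > n for n ≤ 100. All values above 100 behave alike, so the theory has pushback, and output equivalence is decidable. The powers of increment are distinct functions, however, so full equivalence is undecidable.

Now add a decrement that stops at zero. Start at 0, increment a times, decrement b times, and test for zero. The test succeeds exactly when a ≤ b. We call such a pattern a *ladder*.

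An arbitrary theory has no increment or decrement to offer. We show that it nevertheless contains arbitrarily large ladders as soon as it lacks pushback. The words forming a ladder may be uncomputable, but a program does not need to find them. It can guess them as part of its output, and two variables suffice to check everything that we need from them.

**Contributions.** Our main contribution is Theorem 1(b). It says that *every* theory with infinitely many observably different states has undecidable output equivalence on two variables. We also give:

- the matching completeness results and the second dichotomy (§3);
- counterexamples to the merging conjecture in both of its suggested forms, a maximality theorem for the tracing semantics, and a general undecidability theorem for classes of languages (§2).

**Notes for KAT experts.** Our lower bounds concern validity in a concrete model, rather than derivability from a fixed set of hypotheses. Full equivalence is the relational semantics of the product of T with an append-only log. The positive halves use standard matrix arguments. The closest precursor of Theorem 1(b) is the theorem of Zetzsche, Kuske and Lohrey on Boolean closed full trios [18]. Their proof nests complementations, whereas an equivalence problem offers only one (§4).

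## 2 Case studies

We begin with applications. The proofs for this section are in Appendix A.

### 2.1 Familiar data types

| Theory T | Output equivalence on T × T | Full equivalence on T |
|---|---|---|
| Bit vectors or finite packet fields | PSPACE-complete | PSPACE-complete |
| Increasing naturals, finitely many thresholds | PSPACE-complete | Π⁰₁-hard |
| Counter with zero test, stack, or input stream | Π⁰₁-hard | Π⁰₁-hard |

The particular rows are unsurprising. The theorems say that no theory behaves in a fourth way, since a finite monoid of actions implies pushback.

### 2.2 Merging semantics

In the style of KAT+B!, a program has no events and denotes a relation on states. In the style of NetKAT, a primitive dup appends the current state to a history, and both the history and the final state are observed. The merging conjecture fails in both styles, on theories that KMT accepts.

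**Proposition 3.** Equivalence is Π⁰₁-hard in each of the following settings:

(a) the relational semantics of two natural-valued variables with increment and doubling;

(b) the NetKAT semantics of three natural-valued variables with increment and reset.

Part (a) is an instance of Theorem 2 that also follows from Ibarra's theorem [10]. Part (b) uses only the running example of [9].

### 2.3 Collections under the tracing semantics

Two event-free terms are *tracing equivalent* if, from every state, their completed runs execute the same sequences of actions. Pushback becomes necessary here too, once theories can be placed in collections.

The theory Col_k(T) has k variables ranging over finite sets of T-states. Its actions clear a variable, assign it the union of two variables, apply an action of T to all its elements, or filter it by a primitive test or its negation. Its tests check whether a variable is empty.

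**Corollary 4.** The theories with pushback form the largest class that is closed under products and all Col_k, and whose members all have decidable tracing equivalence.

### 2.4 Classes of languages

**Corollary 5.** Let 𝒞 be a class of languages effectively closed under rational transductions, union and intersection. If 𝒞 contains a non-regular language and its complement, then universality is Π⁰₁-hard for 𝒞.

The class 𝒞 need not be closed under complementation.

## 3 The two dichotomies

### 3.1 Semantics

Let E = {e₀, e₁} be the events. A term p denotes, for each state s, a set ⟦p⟧(s) ⊆ E\* × S. For an action π, an event e and a test b:

- ⟦π⟧(s) = {(ε, sπ)};
- ⟦e⟧(s) = {(e, s)};
- ⟦b⟧(s) = {(ε, s)} if b holds at s, and ∅ otherwise.

Sum is union. Sequencing passes on the state and concatenates outputs. Star is the union of all finite iterates. This is a relational model on pairs of a log and a state, so the KAT axioms are sound.

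Let Out_p(s) be the projection of ⟦p⟧(s) to E\*. Full equivalence is ⟦p⟧ = ⟦q⟧, and output equivalence is Out_p = Out_q. We write p ≡ q for provable equality. A *literal* is a primitive test or its negation.

We use two conventions. First, we describe programs as finite automata with edges labelled by terms; Kleene's construction converts these to terms. Second, we use larger finite output alphabets, which can be encoded by fixed-length words over E.

Write s ∼ t if sv and tv satisfy the same primitive tests for every word v. The classes of ∼ are called *cells*. Each action maps each cell into a cell.

**Lemma 6 (Cells).** T has pushback if and only if it has finitely many cells. Products of theories with pushback have pushback.

*Proof.* The cells are the classes of states that agree on all the sets wp_v(α). Thus finitely many such sets give finitely many cells. Conversely, each of these sets is a union of cells. The cells of a product are products of cells. ∎

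### 3.2 Normalization and completeness

We use three results of Kozen [11]:

- regular expressions that denote the same language are provably equal in Kleene algebra;
- square matrices over a Kleene algebra form a Kleene algebra;
- in a Kleene algebra, xy = yz implies x\*y = yz\*.

Suppose each action, event and literal g is assigned a square matrix N(g) of regular expressions over E, all of the same size. Push negations down to literals, and extend N to terms by the matrix operations.

**Lemma 7 (Simulation).** If a row vector r satisfies g·r ≡ r·N(g) for every such g, then p·r ≡ r·N(p) for every term p. Symmetrically, if a column vector r satisfies r·g ≡ N(g)·r for every g, then r·p ≡ N(p)·r.

*Proof.* By induction on p. Constants, sums and products are immediate. For star, pad r with zeros to a square matrix, replace p by the diagonal matrix pI, and apply Kozen's third result. ∎

*Proof of Theorem 1(a).* By Lemma 6 it suffices to treat k = 1. Add a test c for each cell. Add a silent action *end* that sends every state to one fixed state. Then p and q are output equivalent exactly when ⟦p·end⟧ = ⟦q·end⟧.

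Take the following axioms, where c and d are cells and β is a literal:

- ∑_c c ≡ 1;
- β·c ≡ c if c ⊆ β, and β·c ≡ 0 otherwise;
- π·d ≡ (∑_{c : cπ ⊆ d} c)·π;
- e·c ≡ c·e and e·end ≡ end·e;
- π·end ≡ end.

They are sound and finite in number. Let r be the row vector with entries d·end. The axioms give the hypothesis of Lemma 7, with the following matrices. The matrix N(π) has a 1 at (c, d) if cπ ⊆ d and a 0 otherwise. The matrix N(β) is diagonal and selects the cells inside β. Finally, N(e) = eI. Therefore

p·end ≡ ∑_c c·end·m_c, where m_c = ∑_d N(p)_{cd}.

Each m_c is a regular expression over E. By soundness, it denotes Out_p(s) for every s ∈ c. If q is output equivalent to p, its corresponding expressions denote the same languages, so they are provably equal to the m_c. Hence p·end ≡ q·end.

To decide equivalence, take the product of each term's automaton with the fixed finite set of cells, and regard non-event edges as silent. Compare the resulting languages from each initial cell. This takes polynomial space. PSPACE-hardness already holds for regular expressions over E [16]. ∎

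*Proof of Theorem 2(a).* Let F = Mon(T). The *type* of a state s records which pairs f, g ∈ F satisfy sf = sg, and which primitive tests hold at each sf. There are finitely many types. Add a test c for each type that occurs.

Choose a word [f] inducing each f ∈ F, with the empty word for the identity. Take these sound axioms:

- ∑_c c ≡ 1, and events commute with actions and auxiliary tests;
- [f]·π ≡ [fπ];
- c·[f]·β ≡ c·[f] if sf ∈ β for states s of type c, and c·[f]·β ≡ 0 otherwise;
- c·[f] ≡ c·[g] if sf = sg for states s of type c.

Fix c and apply Lemma 7 to the column vector with entries c·[f]. The row of the identity gives

c·p ≡ ∑_f m_f·c·[f],

where each m_f is a regular expression over E. Use the last axiom to merge summands whose functions agree on type c.

From a state of type c, the remaining summands have distinct final states. Thus ⟦p⟧ determines the language of each remaining coefficient. Fully equivalent terms consequently have provably equal coefficients, and summing over c proves them equal.

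For the decision procedure, fix a type, take the product of each term's automaton with F, and compare the languages for each final state. The complexity bounds follow as before. ∎

### 3.3 Balanced words

Both lower bounds start from the same form of the halting problem. A *block* is a word over {i, o} that contains both letters. A word B₁#⋯B_t#, where the B_j are blocks and t ≥ 1, is *balanced* if, for every j < t, the number of o's in B_j equals the number of i's in B_{j+1}.

**Lemma 8 (Balanced words).** Given a regular language W of such block sequences, it is Σ⁰₁-hard to decide whether W contains a balanced word.

*Proof.* Halting of two-counter machines started at zero is Σ⁰₁-hard [14]. Assume that the initial and halting control states differ. Following Minsky, encode counter values (x, y) by 2ˣ3ʸ.

Label each edge of the control graph by a regular set of blocks. Here r ∈ {2, 3} is the prime belonging to the counter used, and n ≥ 1.

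| Edge | Blocks |
|---|---|
| Increment | (i oʳ)ⁿ |
| Successful decrement | (iʳ o)ⁿ |
| Successful zero test | (i o)ⁿ, where r does not divide n |

Suppose N encodes the counters. An edge has a block with N letters i exactly when the edge is enabled. The number of o's in that block then encodes the updated counters.

Let W consist of the block sequences along paths from the initial to the halting state whose first block has exactly one i. This language is effectively regular. By induction along the path, its balanced words are exactly the encodings of halting computations. ∎

### 3.4 Ladders

Let ⋈ be either = or ≤. A theory *has ⋈-ladders* if there is a literal β with the following property. For every n, there are a state s and words u₁, …, u_n, v₁, …, v_n such that

s u_a v_b ∈ β if and only if a ⋈ b, for all 1 ≤ a, b ≤ n.

**Lemma 9 (Ladders).** Every theory without pushback has =-ladders or ≤-ladders. Moreover, if the language { v : sv ∈ α } is non-regular for some state s and primitive test α, that same s can be used for every n.

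*Proof.* Choose a primitive test α with infinitely many sets wp_v(α), and put L_s = { v : sv ∈ α }. Since wp_v(α) = { s : v ∈ L_s }, there are infinitely many distinct languages L_s.

For any bound, only finitely many languages over Σ have at most that many residuals. So, for every h, there are a state s and a set R₀ of 2ʰ words u whose residuals L_{su} are pairwise distinct. If some L_s is non-regular, we can use that s for all h.

Write χ(u, v) for the truth value of suv ∈ α. For j = 1, …, h, we construct a set R_j ⊆ R_{j−1} with at least 2^{h−j} elements. The set R_{j−1} has at least two elements, so some word v_j makes χ(·, v_j) nonconstant on it. This splits R_{j−1} into two nonempty parts. Let R_j be a largest part, let x_j be the value of χ(·, v_j) on it, and choose u_j from the other part. Then

χ(u_b, v_b) ≠ x_b, and χ(u_a, v_b) = x_b whenever a > b.

Color each pair a < b with the pair of bits (x_a, χ(u_a, v_b)). For sufficiently large h, Ramsey's theorem gives n + 1 indices on which this coloring is constant, say (x, y). Discard the largest index and renumber the others. Now χ(u_a, v_b) equals x for a > b, differs from x for a = b, and equals y for a < b.

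Let β be whichever of α and ¬α holds when χ differs from x. We have an =-ladder of size n if y = x, and a ≤-ladder otherwise. There are four possibilities for (β, ⋈). One occurs for infinitely many n, and hence, by truncation, for every n. ∎

### 3.5 Undecidability of output equivalence

Let T₁ and T₂ have ⋈-ladders for the same relation ⋈, with literals β₁ and β₂. Take their action alphabets Σ₁ and Σ₂ to be disjoint from each other and from {i, o, #}. We use the output alphabet

Δ = {i, o, #} ∪ Σ₁ ∪ Σ₂.

Emitting the name of an action is different from executing it.

For W as in Lemma 8, let W′ be the regular language of words over Δ that lie in W once all action names are erased. The erased word is the *skeleton*. The *annotation* of an occurrence of i or o is the maximal sequence of action names immediately following it.

Fix a word of W′, an initial state (s₁, s₂), and two consecutive blocks. Suppose the first block has n letters o and the second has m letters i. For k ∈ {1, 2}, keep only the Σ_k-letters of each annotation. Call the result u_{k,a} for the a-th o, and v_{k,b} for the b-th i. Define two Boolean n × m matrices by

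A_k(a, b) holds if and only if s_k u_{k,a} v_{k,b} ∈ β_k.

Consider these conditions:

1. A₁(a, b) ⇔ A₂(a, b), for all a ≤ n and b ≤ m.
2. A₂(a, b) ⇔ A₁(a+1, b+1), for all a < n and b < m.
3. A₁(a, 1) ⇔ a = 1, for all a ≤ n.
4. A₁(n, b) ⇔ b = m, for all b ≤ m.

Call the word *consistent at* (s₁, s₂) if every pair of consecutive blocks satisfies all four conditions.

The next lemma assumes nothing about the annotations or the initial state. This is why we never have to verify that the annotations form ladders.

**Lemma 10 (Consistency forces balance).** A word that is consistent at some state has a balanced skeleton.

*Proof.* Fix two consecutive blocks. By (1) and (2), the matrix A₁ is constant along diagonals.

Suppose n < m. Condition (3) gives A₁(1, 1), hence A₁(n, n). This contradicts (4).

Suppose n > m. Condition (4) gives A₁(n, m), hence A₁(n−m+1, 1). This contradicts (3).

So n = m. ∎

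**Lemma 11 (Balance permits consistency).** Every balanced word of W is the skeleton of a word that is consistent at some state.

*Proof.* In each theory T_k, take a ⋈-ladder whose size is at least the length of the word. Let its state be s_k and its words be u_{k,a} and v_{k,b}. In every block, annotate the a-th o with u_{1,a}u_{2,a}, and the b-th i with v_{1,b}v_{2,b}.

For any consecutive blocks we have n = m, and A_k(a, b) holds exactly when a ⋈ b. Both = and ≤ satisfy (1)–(4). ∎

**Lemma 12 (Detector).** There is a term D over T₁ × T₂, independent of W, such that for every w ∈ W′ and every state (s₁, s₂),

w ∈ Out_D(s₁, s₂) if and only if w is not consistent at (s₁, s₂).

*Proof.* Each instance of (1)–(4) mentions at most one entry of A₁ and at most one entry of A₂. The program D emits a word from left to right. It guesses two consecutive blocks, an instance of a condition, and truth values for the entries that would falsify this instance.

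To check A_k(a, b), it executes on variable k the Σ_k-letters that it emits in the annotation of the a-th o. Later it executes those in the annotation of the b-th i. It does nothing else to this variable. At the end it tests β_k or ¬β_k, according to the guessed truth value.

The program does not store a or b. It marks the relevant occurrences as it emits them. It needs only to check whether marked occurrences coincide, are consecutive occurrences of their letter, or are the first or last such occurrence in their block. Finite control suffices for these checks.

Thus D has a completed run with output w exactly when some instance of (1)–(4) fails. ∎

*Proof of Theorem 1(b).* Let p be a regular expression over events for W′. The terms p + D and D are output equivalent exactly when W′ ⊆ Out_D(s₁, s₂) for every state. By Lemma 12, this says that no word of W′ is consistent at any state. By Lemmas 10 and 11, it says that W contains no balanced word. By Lemma 8, output equivalence over T₁ × T₂ is Π⁰₁-hard.

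If T lacks pushback, Lemma 9 allows us to take T₁ = T₂ = T. Among any three theories without pushback, two have ladders of the same kind, and the programs can ignore the third. ∎

The proof gives more than the statement. There is one fixed program for which it is undecidable whether it can produce, from every state, all the words of a given regular language.

### 3.6 Undecidability of full equivalence

When the final state is visible, it can measure how many steps a program was allowed to take. Let

B = 1 + ∑_{π ∈ Σ} π.

Write sBⁿ for the set of states reachable from s by at most n actions. These sets increase with n.

**Lemma 13 (Growth).** If Mon(T) is infinite, then for every n there is a state s with sBⁿ⁺¹ ≠ sBⁿ.

*Proof.* Otherwise, for some n, every set sBⁿ is closed under the actions. Each is then a deterministic Σ-automaton with at most 1 + |Σ| + ⋯ + |Σ|ⁿ states. There are finitely many such automata up to isomorphism.

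These sets cover S. Two words that act identically on one representative of each isomorphism class therefore act identically on S. There are only finitely many ways to act on these representatives, so Mon(T) is finite. ∎

*Proof of Theorem 2(b).* Take W as in Lemma 8. Let p emit a word w ∈ W, running B once per letter and once more at the end. From s, its final states for output w are exactly sB^{|w|+1}.

Let q also emit a word w ∈ W, while guessing two consecutive blocks and a sign. It runs B once per letter, with these exceptions:

- with sign +, it runs B twice at each o of the first block, and not at all at each i of the second;
- with sign −, it runs B not at all at those o's, and twice at those i's.

If the two counts are n and m, this choice produces the final states sB^{|w|±(n−m)}.

If w is unbalanced, some choice gives an exponent of at least |w| + 1. Then q produces every final state that p produces for w.

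If w is balanced, every choice gives the exponent |w|. By Lemma 13, from some state p produces a final state for w that q does not.

Thus p + q and q are fully equivalent exactly when W contains no balanced word. Apply Lemma 8. ∎

## 4 Related work

Zetzsche, Kuske and Lohrey [18] prove that a non-regular language generates the arithmetical hierarchy under Boolean operations and rational transductions. Bojańczyk, Kelmendi, Stefański and Zetzsche [4] explain that proof and extend it to infinite words. The idea of comparing two lists by propagating a relation from (a, b) to (a+1, b+1) comes from this work. Its relation is Nerode equivalence, which contains a universal quantifier and is used both positively and negatively. Ladders replace that relation by a single test. This removes the nested complementations, needs only two variables, and gives Corollary 5.

The Ramsey argument in Lemma 9 is the known theorem on unavoidable submatrices of matrices with many distinct rows; see Ding, Oporowski, Oxley and Vertigan [6]. Detecting errors in an encoded computation is also standard. It underlies undecidability for particular storage types, such as register automata [15]. Theorem 1 identifies exactly which theories admit such an argument on two variables.

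For a single increasing counter, the undecidability in Theorem 2(b) is due to Ibarra [10]. Lemma 13 says that the powers of B behave like max-plus weights in every theory with an infinite monoid of actions. Once this is observed, undecidability also follows from Krob's theorem on tropical automata [13]. Our reweighting argument follows Almagor, Boker and Kupferman [1].

Kozen and Mamouras [12] give sufficient conditions for completeness with equations that merge actions. KAT+B! [8] handles finite mutable state. Our positive results use similar finite-state reasoning, and our lower bounds show how far it can be extended in the presence of output.

Azevedo de Amorim, Zhang and Gaboardi [3], and independently Kuznetsov, proved that Kleene algebra with commutativity conditions is undecidable. Xu, Zhou, Kincaid and Walker [17] recently showed that transitivity of the commutation relation is the exact boundary. Those results vary the commutation relation between uninterpreted actions. Ours vary the data type.

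## 5 Conclusion

Pushback entered KMT as a condition for termination of normalization. For theories with finitely many total, deterministic actions and Boolean tests, it is exactly the condition under which output equivalence is decidable for every fixed number of variables. It is also exactly the condition for an effective complete proof system. If the final state is visible as well, these properties require a finite monoid of actions.

We do not know whether one variable always suffices in Theorem 1(b), or whether its three arbitrary theories can be reduced to two. We also do not classify nondeterministic primitive actions, or the purely relational semantics without output.

## A Case study proofs

*Proof of Proposition 3(a).* Apply Theorem 2(b) to a variable x with increment. Use a second variable z to implement e₀ by z := 2z, and e₁ by z := 2z followed by an increment of z.

The initial value of z and the output determine the final value of z. From z = 1, the final value also determines the output. Hence the translated terms are relationally equivalent exactly when the original terms are fully equivalent. ∎

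*Proof of Proposition 3(b).* Number the edges of a two-counter machine. As in Lemma 8, each edge j defines a relation R_j between the codes of the counters before and after the step. It is one of

{(n, rn) : n ≥ 1}, {(rn, n) : n ≥ 1}, {(n, n) : n ≥ 1 and r does not divide n}.

Use variables x, y and z. A reset followed by increments assigns any chosen constant. A reset followed by a starred increment assigns an arbitrary value.

The program p sets x to 1 and follows a path from the initial to the halting control state. When it takes edge j, it does the following:

- at an odd-numbered step, it assigns y arbitrarily, sets z to 2j, and runs dup;
- at an even-numbered step, it assigns x arbitrarily, sets z to 2j + 1, and runs dup.

Finally it resets all three variables.

Call a state *bad* if, for some edge j, either z = 2j and (x, y) ∉ R_j, or z = 2j + 1 and (y, x) ∉ R_j. The histories of p without a bad state are exactly the halting computations.

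The set of bad states is Presburger definable. It is therefore effectively a finite union of sets b + ℕd₁ + ⋯ + ℕd_l, where b and the d's are vectors in ℕ³ [7]. Resets, increments, sums and stars thus give a term *bad* that leads from every state to exactly the bad states. Let *any* assign all three variables arbitrarily, let *reset* reset them, and put

q = (any·dup)\* · bad·dup · (any·dup)\* · reset.

This program produces exactly the histories that contain a bad state, with the same final state as p. Hence p + q and q are equivalent exactly when the machine does not halt. ∎

For the remaining proofs, view the detector of Lemma 12 as an automaton with a fixed finite control set Q and an initial control state r₀. Each transition emits one letter of Δ and executes at most one action. Each accepting control state ends with a test of at most one literal per variable.

*Proof of Corollary 4.* Products preserve pushback by Lemma 6. So does Col_k. Record which cells of T meet each collection variable. This information has finitely many values, determines the tests, and determines its own value after any action.

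For theories with pushback, the product construction in §3.2 decides tracing equivalence if we retain actions as letters. So these theories form a class with the stated properties.

Now suppose T lacks pushback. We show that tracing equivalence over Col_k(T × T) is undecidable for k = 2|Q| + 1.

For each r ∈ Q, let a variable X_r hold the data states that the detector can have at control state r. For each δ ∈ Δ, a straight-line program step_δ updates all these sets. It takes images and unions along the transitions that emit δ, using |Q| + 1 scratch variables.

Given W, form the following program:

1. Test that the variable for r₀ is nonempty, and clear the other variables.
2. Run a regular expression for W′ with each letter δ replaced by step_δ.
3. For each accepting r, filter X_r by its final literals and test that the result is empty.

It has a completed run exactly when some word of W′ is consistent at every member of some nonempty finite set of states. Singletons are allowed, so by Lemmas 10 and 11 this happens exactly when W contains a balanced word. Tracing equivalence with 0 is therefore Π⁰₁-hard, and no class with the stated properties contains T. ∎

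*Proof of Corollary 5.* Let L ⊆ Σ\* be non-regular, with L and its complement in 𝒞. Let T have states Σ\*, actions that append a letter, and the test L. By Lemma 9, its ladders can all start at ε. By Lemmas 10–12,

W′ ⊆ Out_D(ε, ε) if and only if W contains no balanced word.

The language Out_D(ε, ε) belongs to 𝒞. To see this, fix an accepting control state and take the regular language of transition sequences leading to it. Each final literal restricts these sequences to an inverse homomorphic image of L or of its complement. Intersect these languages, map transitions to their output letters, and take the union over accepting states.

Homomorphisms, inverse homomorphisms and intersections with regular languages are rational transductions [5]. Every regular language is effectively a rational image of the nonempty language L. Thus

Out_D(ε, ε) ∪ (Δ\* ∖ W′)

belongs effectively to 𝒞. It is universal exactly when W contains no balanced word, and Lemma 8 completes the proof. ∎
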